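# One Controller for All Monotone Performance Measures: A Sharp Linear Bound on the Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how strongly the performance measures of a feedback loop can conflict. The plants are discrete-time, linear, and time-invariant, and their control and measurement channels have full rank on the unit circle. A measure is called monotone if it is a shift-invariant continuous seminorm that does not increase when the pulse response is truncated. Examples are the $l_1$-norm, the $\mathscr H_2$-norm, and the peaks of the step and pulse responses. It is shown that a single linear controller is within a factor $Cn$ of the best linear controller for all monotone measures and all induced $l_p$-gains simultaneously, and within a constant factor for the $\mathscr H_2$-norm. Here, $n$ is at most twice the plant order, and $C$ depends only on the numbers of exogenous inputs and regulated outputs. The order $n$ is sharp, already for the $l_1$-norm and the step response peak of a scalar loop with complex zeros. For some monotone measures, the $\mathscr H_2$-optimal controller loses a factor of order $n^2$.

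**Key Words.** Multiobjective control, Pareto optimality, $l_1$-optimization, limits of performance.

## 1. Introduction

Consider a plant in feedback with a stabilizing controller, and denote by $\phi$ the closed-loop map from the exogenous input $w$ to the regulated output $z$. The norm in which $\phi$ should be small depends on what is assumed about $w$. Bounded inputs lead to the $l_1$-norm, white noise to the $\mathscr H_2$-norm, and fixed test inputs to the peaks of the corresponding responses (Ref. 1). A design that is optimal under one of these assumptions can be poor under another.

This observation is the starting point of multiobjective control. In Ref. 2, Salapaka, Voulgaris, and Dahleh minimize a weighted sum of the $l_1$-norm, the squared $\mathscr H_2$-norm, and the peaks of the step and pulse responses. For single-input single-output (SISO) loops, they obtain Pareto-optimal designs from a convex program of known dimension. Multivariable problems are treated in Refs. 3 and 4. These results compute the tradeoff for a given plant and a given list of measures. They do not say how severe the tradeoff can be, or whether it worsens as the list grows or as the zeros of the plant approach the unit circle.

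Such questions have been answered for some frequency-domain norms. In the one-block problem, one closed loop is within a constant factor of both the $\mathscr H_2$ and the $\mathscr H_\infty$-optimum (Refs. 5 and 6), and Ref. 7 treats other pairs of Hardy norms. For quadratic costs, Refs. 8 and 9 construct controllers with the best ratio to a noncausal optimum; that ratio depends on the plant. For the time-domain measures of Ref. 2, the inequality of Boyd and Doyle (Ref. 10) implies that the $\mathscr H_2$-optimal SISO design loses at most $(2n+1)^2$, where $n$ is the number of interpolation conditions; see Section 2.1. We are not aware of a better published bound covering the four measures.

In this paper, we show that the worst-case loss for the four measures together is of order $n$ exactly. The upper bound is attained by a design that does not depend on the measures. It holds at once for every shift-invariant measure that does not increase under truncation, which is the property of the peak terms used in Ref. 2 to prove that the optimum has finite length. In particular, it covers the worst-case output peak over any bounded class of disturbances that may be switched on at an arbitrary time. Thus, for the output peak, knowing the disturbance class is worth at most a factor of order $n$ to the designer of a linear controller. The result includes multivariable four-block plants, with a constant that depends on the size of $\phi$. Zeros on the unit circle are excluded, but the bound is independent of the distance of the zeros from the circle.

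The proof replaces the single truncation that produces the $\mathscr H_2$-optimum by a continuum of truncations, one for each time scale of the plant. The time scales are separated by an analytic partition of unity, a device that goes back to Bourgain (Ref. 11). The main work is to construct a partition whose total cost in the $l_1$-norm is of order $n$.

Section 2 defines the measures and relates the problem to Pareto optimality. Section 3 proves the upper bound. Section 4 gives two families of examples showing that its order is sharp and that the $\mathscr H_2$-optimal design does not attain it. Section 5 shows that, when the disturbance is measured, the bound on the output peak also holds against controls that know the whole disturbance from the moment it begins. Section 6 contains the conclusions.

**1.1. Notation.** Sequences are indexed by the integers. A sequence with samples $x[t]$ is identified with its transform $x(\lambda)=\sum_t x[t]\lambda^t$, so that products of transforms are convolutions. It is causal if $x[t]=0$ for $t<0$. Functions on the unit circle are regarded as $2\pi$-periodic functions of $\theta$, where $\lambda=e^{i\theta}$. A prime denotes $d/d\theta$ on the circle and the complex derivative in the open unit disc $\mathbb D$. We also use:

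$W$ = space of complex, two-sided, absolutely summable sequences;

$l_1$ = set of real causal elements of $W$;

$\|x\|_p$ = $p$-norm of the samples, so that $\|x\|_2$ is also the root mean square of $x$ on the circle;

$\|x\|_{\mathscr H_\infty}$ = maximum of $|x|$ on the circle;

$x^{\rm r}$ = sequence of the real parts of the samples of $x$;

$P_-x$ = sequence equal to $x$ for $t<0$ and to zero for $t\ge0$;

$w^\tau$ = signal equal to $w$ for $t\ge\tau$ and to zero for $t<\tau$;

$w_1$ = unit step;

$X^*$ = conjugate transpose of a matrix function $X$ on the circle;

$M$ = Hardy–Littlewood maximal operator, which is bounded on $L^2$;

$C$ = an absolute constant, not necessarily the same at each occurrence.

## 2. Problem Formulation

We identify stabilizing linear time-invariant controllers with their Youla parameters (Ref. 1). The achievable closed loops then form the set
$$\Phi=\{H-UQV:\ Q\text{ has entries in }l_1\}.$$
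Here, $H$ has entries in $l_1$, and $U,V$ are stable real rational matrices. Let $k$ be the number of entries of $H$. The following is assumed throughout.

**Assumption A1.** At every point of the unit circle, $U$ has full column rank and $V$ has full row rank.

Under A1, there are real rational inner–outer factorizations $U=U_iU_o$ and $V=V_oV_i$ (Ref. 12). All factors are stable, $U_o$ and $V_o$ have stable inverses, $U_i^*U_i=I$, and $V_iV_i^*=I$. Let $n$ be the sum of the McMillan degrees of $U_i$ and $V_i$, or $n=1$ if this sum is zero. For a dynamic generalized plant, $n$ is at most twice its order. In the SISO case, where $H,U,V$ are scalar, the sum is the number of zeros of $UV$ in $\mathbb D$.

Stack the columns of each closed loop into a $k$-vector, and put $\Theta=V_i^T\otimes U_i$. Then,
$$\Phi=\{h-\Theta q:\ q\text{ has entries in }l_1\},\qquad \Theta^*\Theta=I. \tag{1}$$
There are points $z_1,\dots,z_n\in\mathbb D$, possibly repeated or zero, such that all entries of $\Theta$ belong to
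$$\mathscr R=\Big\{r(\lambda)\Big/\prod_{j=1}^n(1-\bar z_j\lambda):\ r\text{ a complex polynomial of degree at most }n\Big\}.$$

**Definition 2.1.** Let $N$ be a seminorm on the real elements of $W$ that is continuous in $\|\cdot\|_1$ and satisfies $N(\lambda x)=N(x)$. It is a *monotone measure* if
$$N(P_-x)\le N(x),\qquad\text{for all }x.$$
It is a *gain* if
$$\|x\|_{\mathscr H_\infty}\le N(x)\le\|x\|_1,\qquad\text{for all }x.$$
In either case, $N$ is called *admissible*. For a vector $\phi$, we put $N(\phi)=\max_jN(\phi_j)$. The optimal value is $\mu(N)=\inf_{\phi\in\Phi}N(\phi)$.

Combining the entries by a maximal row sum or a Euclidean norm instead changes $N(\phi)$ by a factor of at most $k$.

Every induced $l_p$-norm, $1\le p\le\infty$, is a gain. This includes the $\mathscr H_\infty$-norm. For any set $\mathscr W$ of uniformly bounded real signals,
$$N_{\mathscr W}(x)=\sup_{w\in\mathscr W}\ \sup_\tau\ \|x*w^\tau\|_\infty$$
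is a monotone measure, because
$$((P_-x)*w)[t]=(x*w^{t+1})[t]. \tag{2}$$
Taking for $\mathscr W$ the unit ball of $l_\infty$, the unit ball of $l_2$, the unit step, and the unit pulse gives the four measures of Ref. 2:
$$N_1(\phi)=\|\phi\|_1,\quad N_2(\phi)=\|\phi\|_2,\quad N_3(\phi)=\|\phi*w_1\|_\infty,\quad N_4(\phi)=\|\phi\|_\infty .$$
Random inputs give further examples. If $\xi_t$ are independent, identically distributed, centered random variables in $L^p$, $p\ge1$, then the $L^p$-norm of $\sum_tx[t]\xi_t$ is monotone, since truncation is a conditional expectation.

We extend an admissible $N$ to complex sequences by $N(y)=\max_{|c|=1}N((cy)^{\rm r})$. The extension is a shift-invariant seminorm. It inherits the inequality $N(P_-y)\le N(y)$ or $N(y)\le\|y\|_1$, whichever holds for real sequences. Moreover,
$$N(y^{\rm r})\le N(y),\qquad N(xy)\le\|x\|_1N(y),\qquad x,y\in W. \tag{3}$$

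**2.1. Relation to Pareto Optimality.** Consider a SISO plant with $0\notin\Phi$, and put $\mu_i=\mu(N_i)$. These numbers are positive, since some interpolation condition in $\mathbb D$ has a nonzero right-hand side and $N_i\ge N_4/2$. The distance from the ideal point $(\mu_1,\dots,\mu_4)$ to the Pareto surface can be measured by
$$\inf_{\phi\in\Phi}\ \max_{1\le i\le4}\ N_i(\phi)/\mu_i .$$
Let $\kappa(n)$ be the supremum of this quantity over all such plants with at most $n$ zeros in $\mathbb D$.

In the SISO case, $\Theta$ is a Blaschke product, and the $\mathscr H_2$-optimal closed loop is
$$\psi=\Theta P_-(\Theta^*\phi),\qquad\text{for any }\phi\in\Phi.$$
By Ref. 10, a stable scalar system $x$ of order $n$ satisfies $\|x\|_1\le(2n+1)\|x\|_{\mathscr H_\infty}$. Hence, (3) gives
$$N(\psi)\le(2n+1)^2\mu(N),\qquad\text{for every monotone }N. \tag{4}$$
Section 4 shows that the exponent in (4) cannot be lowered. A linear bound therefore requires a different design.

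## 3. Existence of a Universally Near-Optimal Closed Loop

We first prove two inequalities for functions in $\mathscr R$. We then use them to build a partition of unity, and finally construct the closed loop.

**3.1. Two Inequalities for Rational Functions.** Put $z_0=0$ and
$$B(\lambda)=\prod_{j=0}^n\frac{\lambda-z_j}{1-\bar z_j\lambda}.$$
Then, $\mathscr R$ is the orthogonal complement of $B\mathscr H_2$ in the complex Hardy space $\mathscr H_2$. Direct substitution shows that, for $p\in\mathscr R$,
$$\bar p=\lambda q\bar B\ \text{ on the circle},\qquad\text{with }q\in\mathscr R,\quad\|q\|_2=\|p\|_2. \tag{5}$$
In particular, $B\Theta^*$ is causal.

Mark on the circle the $n+1$ solutions of $B=1$, the arguments of the nonzero $z_j$, and the multiples of $\pi/4$. The marked points divide the circle into at most $2n+9$ open *arcs*, each of length less than 1. On an arc $(a,b)$, define
$$d(\theta)=(\theta-a)(b-\theta)/(b-a),\qquad \rho(\theta)=(b-a)^{-1/2}.$$
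The value $d(\theta)$ lies between one half of the distance to the marked points and that distance. Also,
$$d\le1/4,\qquad |d'|\le1,\qquad |d''|\le1/d,\qquad \|\rho\|_2^2\le Cn.$$
If an interval $I$ lies in one arc, then
$$\int_I(d^{-1/2}+\rho)\,d\theta\le C|I|^{1/2}. \tag{6}$$
We write $I_\theta$ for the interval of length $d(\theta)$ centered at $\theta$. It lies in the same arc as $\theta$, and $d(\theta)/2\le d\le3d(\theta)/2$ on it.

For an integrable periodic function $f$, define
$$(Af)(\theta)=\frac1\pi\int_{-\infty}^{\infty}\frac{d(\theta)}{d(\theta)^2+(\theta-\tau)^2}\,f(\tau)\,d\tau .$$
Then $A1=1$, and for $f\ge0$,
$$Af(\theta)\le C\sup_{r\ge d(\theta)}\frac1{2r}\int_{\theta-r}^{\theta+r}f\ \le\ C\,Mf(\theta). \tag{7}$$
Call a nonnegative function $g$ *regular* if it is smooth on each arc and
$$d\,|g'|+d^2|g''|\le Cg.$$
A regular function satisfies $g\le Cg(\theta)$ on $I_\theta$. The function $d^{-1/2}$ is regular. So is $Af$ for $f\ge0$. Indeed, $Af(\theta)$ is the value at $(\theta,d(\theta))$ of a nonnegative harmonic function in the upper half-plane. At height $y$, the first and second derivatives of such a function are bounded by its value times $C/y$ and $C/y^2$, respectively.

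The first lemma is a weighted Bernstein inequality of the kind studied in Ref. 13.

**Lemma 3.1.** Every $p\in\mathscr R$ satisfies $|p|+d\,|p'|\le C\,A|p|$ on the arcs.

**Proof.** On the circle,
$$|B'(\theta)|=\sum_{j=0}^n\frac{1-|z_j|^2}{|e^{i\theta}-z_j|^2}.$$
Since the arguments of the zeros are marked, $|e^{i\theta}-z_j|\ge d(\theta)/2$. For $|\tau-\theta|<d(\theta)$, it follows that $|e^{i\tau}-z_j|\le3|e^{i\theta}-z_j|$, and so $|B'(\tau)|\ge|B'(\theta)|/9$. The argument of $B$ is increasing and $B\ne1$ on an arc, so the integral of $|B'|$ over an arc is at most $2\pi$. Therefore, $|B'|\le9\pi/d$. Using this on $I_\theta$, and $|B|=1$ elsewhere, we get
$$\left|\frac{B(e^{i\theta})-B(e^{i\tau})}{e^{i\theta}-e^{i\tau}}\right|\le\frac{C}{d(\theta)+|\theta-\tau|},\qquad|\theta-\tau|\le\pi. \tag{8}$$

We use the known formula (see Ref. 14, Section 3.3)
$$\frac{dp}{d\zeta}(\zeta)=\frac1{2\pi}\int_0^{2\pi}p(e^{i\tau})\,e^{-i\tau}\left(\frac{1-B(\zeta)\overline{B(e^{i\tau})}}{1-\zeta e^{-i\tau}}\right)^2d\tau .$$
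For $\zeta\in\mathbb D$, this is Cauchy's formula, because the terms containing $\bar B$ integrate to zero. It extends to $|\zeta|=1$ by continuity. With (8), it gives $d\,|p'|\le C\,A|p|$.

Finally, $|p(\theta)|$ is at most the mean of $|p|$ over $I_\theta$ plus $\int_{I_\theta}|p'|$. Both terms are at most $C\,A|p|(\theta)$, the second because $A|p|$ is regular. □

The second lemma is the source of the linear dependence on $n$. It is related to the rational Bernstein inequalities of Pekarskii (Ref. 15). The use of Green's formula below follows Wolff's proof of the corona theorem (Ref. 16).

**Lemma 3.2.** Every $p\in\mathscr R$ satisfies
$$\int_0^{2\pi}|p|\,d^{-1/2}\,d\theta\le C\sqrt n\,\|p\|_2 .$$

**Proof.** Choose $f$ with $|f|=d^{-1/2}$ and $f\bar p=|p|\,d^{-1/2}$. Write $f=f_1+f_2$, where $f_1$ equals, on each arc, the mean of $f$ over that arc. By (6), $|f_1|\le C\rho$. Hence, $|\int f_1\bar p|\le C\sqrt n\|p\|_2$.

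The primitive $F(\theta)=\int_0^\theta f_2$ is periodic and vanishes at all marked points. By (6),
$$|F(\tau)-F(\theta)|\le C|\tau-\theta|^{1/2}.$$
Consider the Cauchy integral
$$g(\zeta)=\frac1{2\pi}\int_0^{2\pi}\frac{f_2(\tau)}{1-\zeta e^{-i\tau}}\,d\tau .$$
Integration by parts, with the primitive $F-F(\theta)$, yields
$$|g(re^{i\theta})|\le C\int_{-\pi}^{\pi}\frac{|\tau|^{1/2}}{(1-r+|\tau|)^2}\,d\tau\le C(1-r)^{-1/2}.$$
The dilates $g_r(\zeta)=g(r\zeta)$ obey the same bound. Since the samples of $p$ are causal and decay geometrically, $\int f_2\bar p=\lim_{r\to1}\int g_r\bar p$.

Take $q$ as in (5), and let $dS$ denote area measure. On the circle, $\bar B=\bar B(2-|B|^2)$. Green's formula then gives
$$\int_0^{2\pi}g_r\bar p\,d\theta=-i\oint g_r\,q\,\bar B(2-|B|^2)\,d\lambda=4\int_{\mathbb D}g_r\,q\,\overline{B'}\,(1-|B|^2)\,dS.$$
By the Cauchy–Schwarz inequality, the square of the modulus of this expression is at most
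$$C\int_{\mathbb D}|qB'|^2(1-|\zeta|)\,dS\ \cdot\int_{\mathbb D}\frac{(1-|B|^2)^2}{(1-|\zeta|)^2}\,dS. \tag{9}$$
Expanding in powers of $\zeta$ shows that $\int_{\mathbb D}|y'|^2(1-|\zeta|)\,dS\le C\|y\|_2^2$ for $y\in\mathscr H_2$. As $qB'=(qB)'-q'B$, the first integral in (9) is at most $C\|p\|_2^2$. For the second, note that
$$\sqrt r\,\big(1-|B(re^{i\theta})|^2\big)\le2\int_r^1\sqrt s\,|B'(se^{i\theta})|\,ds.$$
Hardy's inequality on each radius bounds the second integral by
$$16\int_{\mathbb D}|B'|^2dS=16\pi(n+1).$$
Thus, $|\int f_2\bar p|\le C\sqrt n\|p\|_2$ as well. □

**3.2. Separation of the Time Scales.** For $s>0$ and a Lipschitz function $y$ on the circle, define
$$\langle y\rangle_s^2=\sum_t\Big(s^2+\frac{1+t^2}{s^2}\Big)|y[t]|^2=(s^2+s^{-2})\|y\|_2^2+s^{-2}\|y'\|_2^2 .$$
The reciprocals of the weights sum to at most $1/2+\pi$. This gives a form of Carlson's inequality,
$$\|y\|_1\le2\langle y\rangle_s , \tag{10}$$
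which holds for any sequence for which the weighted sum is finite.

We now construct an analytic function $G$ such that $|G|^2$ can serve as the time scale of the plant at each frequency. The fixed-point step is a variant of the iteration of Rubio de Francia (Ref. 17).

**Lemma 3.3.** There are $p\in\mathscr R$ and an analytic function $G$ on $\mathbb D$, with $\operatorname{Re}G\ge1$, such that:

(i) $\|p\|_2^2\le Cn$;

(ii) $G-p$ vanishes at the zeros of $B$, counting multiplicity;

(iii) $G$ extends smoothly to each arc, and there
$$d^{-1/2}+|p|+d\,|G'|\le C|G|.$$

**Proof.** Let $X$ be the space of real periodic functions $f$ such that $|f|\le a\,d^{-1/2}+g$ for some $a\ge0$ and some nonnegative $g\in L^2$. Put
$$\|f\|_X=\inf\,(a+n^{-1/2}\|g\|_2).$$
This is a Banach space, being the sum of two Banach spaces continuously embedded in $L^1$.

Let $P_B$ be the orthogonal projection onto $\mathscr R$. It extends to $L^1$ by requiring $\int(P_Bf)\bar q=\int f\bar q$ for all $q\in\mathscr R$. Lemma 3.2 gives
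$$\|P_Bf\|_2\le C\sqrt n\,\|f\|_X,\qquad\text{and hence}\qquad\big\||P_Bf|\big\|_X\le C\|f\|_X. \tag{11}$$
Any interval $I$ consists of complete arcs and at most two partial arcs. So, (6) implies
$$\int_Id^{-1/2}\le C|I|^{1/2}+C\int_I\rho.$$
By (7), $A(d^{-1/2})\le C(d^{-1/2}+M\rho)$ and $Ag\le C\,Mg$. Since $\|M\rho\|_2\le C\sqrt n$, the operator $A$ has norm at most $C$ on $X$.

It follows that, for a small absolute constant $\epsilon>0$, the right-hand side of
$$\sigma=d^{-1/2}+\epsilon A\big(|\sigma|+|P_B\sigma|\big) \tag{12}$$
is a contraction of $X$ with constant $1/2$. Its fixed point satisfies $\|\sigma\|_X\le2$. Put $p=P_B\sigma$; then (i) follows from (11). By (12) and Lemma 3.1, $\sigma$ is regular and
$$\sigma\ge d^{-1/2}\ge2,\qquad A\sigma\le C\sigma,\qquad|p|\le C\sigma. \tag{13}$$

Define
$$G(\zeta)=\frac1{2\pi}\int_0^{2\pi}\frac{\sigma(\tau)}{1-\zeta e^{-i\tau}}\,d\tau .$$
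If $z$ is a zero of $B$ of order greater than $l$, then $\lambda^l(1-\bar z\lambda)^{-l-1}\in\mathscr R$. Pairing $\sigma$ and $p$ with this function shows that $G^{(l)}(z)=p^{(l)}(z)$. This is (ii).

Since $\sigma$ is smooth on the arcs, $G$ extends smoothly to them. The real part of the Cauchy kernel is at least half the Poisson kernel. Hence, $\operatorname{Re}G\ge1$ in $\mathbb D$, and $|G|\ge\sigma/2$ on the arcs. In view of (13), it remains to show that $d\,|G'|\le C\sigma$.

Fix $\theta$, and write $\delta=d(\theta)$. Let $\chi$ be a smooth cutoff supported in $I_\theta$ and equal to 1 on its middle half, with $0\le\chi\le1$ and $\delta|\chi'|+\delta^2|\chi''|\le C$. The contribution of $(1-\chi)\sigma$ to $G'(\theta)$ has modulus at most
$$C\int_{\delta/4\le|\tau-\theta|\le\pi}\frac{\sigma(\tau)}{(\tau-\theta)^2}\,d\tau\le C\,A\sigma(\theta)/\delta\le C\sigma(\theta)/\delta .$$
The contribution of $\chi\sigma$ has modulus at most $\sum_t|y[t]|=\|y\|_1$, where $y=(\chi\sigma)'$. By regularity,
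$$\|y\|_2^2\le C\sigma(\theta)^2/\delta,\qquad\|y'\|_2^2\le C\sigma(\theta)^2/\delta^3.$$
Applying (10) with $s=\delta^{-1/2}$ gives $\|y\|_1\le C\sigma(\theta)/\delta$. This establishes (iii). □

**Lemma 3.4.** There are causal sequences $f_s\in W$, $s>0$, with samples depending continuously on $s$, such that:

(i) $1-\int_0^\infty f_s^2\,ds/s$ equals, almost everywhere on the circle, $B$ times a bounded analytic function;

(ii) $\int_0^\infty|f_s|^2\,ds/s\le C$ on the circle;

(iii) if $\vartheta$ is the constant 1 or an entry of $\Theta$ or of $\Theta^*$, then
$$\int_0^\infty\langle f_s\vartheta\rangle_s^2\,\frac{ds}s\le Cn .$$

**Proof.** Take $p$ and $G$ from Lemma 3.3. Put $x=G/s$ and
$$f_s=\sqrt{140}\ \frac ps\ \frac{x}{(1+x)^4}=\sqrt{140}\ \frac pG\ \frac{x^2}{(1+x)^4}.$$
Each $f_s$ is bounded and analytic in $\mathbb D$, and its samples are continuous in $s$ by dominated convergence. For positive $G$,
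$$\int_0^\infty\frac{x^4}{(1+x)^8}\,\frac{ds}s=\frac{3!\,3!}{7!}=\frac1{140}.$$
By analytic continuation, this holds whenever $\operatorname{Re}G>0$. Therefore,
$$\int_0^\infty f_s^2\,\frac{ds}s=(p/G)^2 .$$
The function $p/G$ is bounded and analytic, so (i) follows from Lemma 3.3(ii). Part (ii) follows from $|p|\le C|G|$ and $|1+x|\ge(1+|x|)/\sqrt2$.

Let $\omega(r)=r/(1+r)^4$. On the arcs, we have $|p|+d\,|p'|\le C\,Mp$ by Lemma 3.1 and (7), and $d\,|G'/G|\le C$ by Lemma 3.3. Differentiating the first expression for $f_s$, we obtain
$$|f_s|+d\,|f_s'|\le Cs^{-1}\omega(|x|)\,Mp .$$
The same bound holds for $f_s\vartheta$, since $|\vartheta|\le1$ and, by Lemma 3.1, $d\,|\vartheta'|\le C$. Lemma 3.3 also gives $1\le1/d\le Cs^2|x|^2$. Consequently,
$$(s+s^{-1})|f_s\vartheta|+s^{-1}|(f_s\vartheta)'|\le C(1+|x|^2)\,\omega(|x|)\,Mp. \tag{14}$$
For fixed $s$, the right-hand side is bounded. Also, $f_s\to0$ at the marked points, where $|G|\to\infty$. Thus, $f_s\vartheta$ is Lipschitz on the whole circle and belongs to $W$.

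Square (14), and integrate first in $s$ with the substitution $r=|G(\theta)|/s$. Since
$$\int_0^\infty(1+r^2)^2\omega(r)^2\,\frac{dr}r<\infty,$$
the integral in (iii) is at most $C\|Mp\|_2^2\le C\|p\|_2^2\le Cn$. □

**3.3. A Priori Bound on the Loss.** For a $k$-vector $\phi$ with entries in $W$, define
$$\Pi\phi=(I-\Theta\Theta^*)\phi+\int_0^\infty f_s\,\Theta\,P_-(f_s\Theta^*\phi)\,\frac{ds}s. \tag{15}$$
By (10), Lemma 3.4(iii), and the Cauchy–Schwarz inequality, this integral converges absolutely in $W$. So do the integrals in the next proof. We can now state the main result.

**Theorem 3.1.** Under Assumption A1, the closed loop $\phi_0=(\Pi h)^{\rm r}$ is achievable. For every admissible measure $N$,
$$N(\phi_0)\le Ck^2n\,\mu(N).$$
Moreover, $\|\phi_0\|_2\le C\inf_{\phi\in\Phi}\|\phi\|_2$, where the norm is the usual multivariable $\mathscr H_2$-norm.

**Proof.** We first show achievability. We have $\Pi h=h-\Theta\xi$, where
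$$\xi=\Theta^*h-\int_0^\infty f_sP_-(f_s\Theta^*h)\,\frac{ds}s .$$
Since $f_s$ is causal, $P_-(f_sP_-y)=P_-(f_sy)$ for all $y$. Therefore,
$$P_-\xi=P_-\Big[\Big(1-\int_0^\infty f_s^2\,\frac{ds}s\Big)\Theta^*h\Big]=0,$$
by Lemma 3.4(i) and the causality of $B\Theta^*$. Hence, $\phi_0=h-\Theta\xi^{\rm r}\in\Phi$.

Next, $\Pi(\Theta q)=0$ for causal $q$, because $\Theta^*\Theta=I$ and $P_-(f_sq)=0$. By (1),
$$\phi_0=(\Pi\phi)^{\rm r},\qquad\text{for every }\phi\in\Phi. \tag{16}$$
It is thus enough to bound $\Pi\phi$ in terms of an arbitrary $\phi\in\Phi$.

For the first term of (15), we use the argument of Ref. 10. Let $y$ be an entry of $I-\Theta\Theta^*$. Then $|y|\le1$ on the circle, and both $By$ and $B\bar y$ are causal. The four Hankel matrices
$$\big(y[\pm(i+j+l)]\big)_{i,j\ge0},\qquad l=1,2,$$
therefore have norm at most 1 and rank at most $n+1$. The sum of the moduli of the diagonal entries of a matrix is at most its trace norm. Hence,
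$$\|y\|_1\le4n+5. \tag{17}$$
By (3), the first term of (15) has measure at most $Ckn\,N(\phi)$.

Each entry of the second term is a sum of at most $k^2$ expressions of the form
$$T=\int_0^\infty f_s\vartheta_1\,P_-(f_s\vartheta_2\phi_j)\,\frac{ds}s,$$
where $\vartheta_1$ is an entry of $\Theta$ and $\vartheta_2$ is an entry of $\Theta^*$. We claim that, for $y=f_s\vartheta_2$,
$$N\big(P_-(y\phi_j)\big)\le2\langle y\rangle_s\,N(\phi_j). \tag{18}$$
If $N$ is monotone, this follows from (3) and (10). Suppose that $N$ is a gain. Since $\phi_j$ is causal, for every $\tau\ge1$,
$$\sum_{t\le-\tau}|(y\phi_j)[t]|^2\le\|\phi_j\|_{\mathscr H_\infty}^2\sum_{t\le-\tau}|y[t]|^2 .$$
On $t<0$, the weight defining $\langle\cdot\rangle_s$ increases with $|t|$. It is thus a nonnegative combination of the indicators of the sets $\{t\le-\tau\}$. It follows that
$$\langle P_-(y\phi_j)\rangle_s\le\|\phi_j\|_{\mathscr H_\infty}\langle y\rangle_s .$$
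Together with (10) and the two inequalities that define a gain, this proves (18).

Now, (3), (10), (18), and Lemma 3.4(iii) give
$$N(T)\le4N(\phi_j)\int_0^\infty\langle f_s\vartheta_1\rangle_s\langle f_s\vartheta_2\rangle_s\,\frac{ds}s\le Cn\,N(\phi).$$
By (16), $N(\phi_0)\le Ck^2n\,N(\phi)$ for every $\phi\in\Phi$.

Finally, consider the $\mathscr H_2$-norm. The first term of (15) has norm at most $\|\phi\|_2$. The inner product of the second term with any square summable $y$ has modulus at most
$$\int_0^\infty\|f_s\phi\|_2\,\|f_sy\|_2\,\frac{ds}s\le C\|\phi\|_2\|y\|_2,$$
by Lemma 3.4(ii). Hence, $\|\phi_0\|_2\le C\|\phi\|_2$. □

Theorem 3.1 gives a rule for choosing the weights in the composite measure of Ref. 2.

**Corollary 3.1.** Consider a SISO plant satisfying A1, with $0\notin\Phi$. Every minimizer over $\Phi$ of
$$\frac{\|\phi\|_1}{\mu_1}+n\,\frac{\|\phi\|_2^2}{\mu_2^2}+\frac{\|\phi*w_1\|_\infty}{\mu_3}+\frac{\|\phi\|_\infty}{\mu_4}$$
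satisfies $N_2(\phi)\le C\mu_2$ and $N_i(\phi)\le Cn\mu_i$ for $i=1,3,4$.

**Proof.** The cost of $\phi_0$ is at most $Cn$. Hence, so is each term at a minimizer. □

Two remarks are in order. First, the bounds of Theorem 3.1 can be met with a rational Youla parameter when $H$ is rational. Every admissible $N$ satisfies
$$\tfrac12N(1)\|x\|_\infty\le N(x)\le N(1)\|x\|_1 ,$$
where 1 is the unit pulse. For monotone $N$, the left inequality holds because a single sample is a difference of two truncations. Thus, if $\phi_0\ne0$, replacing its parameter $Q$ by a sufficiently long initial segment at most doubles all admissible measures at once, and also the $\mathscr H_2$-norm. If $\phi_0=0$, then $Q$ is already rational. No bound on the order of the controller is claimed.

Second, neither A1 nor a condition beyond shift invariance can simply be omitted. If $\Phi=\{\phi:\phi(1)=1\}$, which corresponds to a zero on the circle, then $\mu_2=0$ although $0\notin\Phi$. For a SISO plant satisfying A1, each shift-invariant seminorm $|\phi(e^{i\theta})|$ has optimal value zero, and only $\phi=0$ attains all these values.

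## 4. Examples

This section shows that the order $n$ in Theorem 3.1 cannot be improved. Both examples are SISO with distinct zeros. In this case, $\Phi$ consists of the $\phi\in l_1$ that agree with $h$ at the zeros (Ref. 1).

**4.1. Step Response versus Worst-Case Disturbance.** The first example is a sensitivity problem, $h=1$, with lightly damped zeros at widely separated frequencies. Let $m\ge1$ and $R\ge32m$ be integers. The $n=2m$ zeros are
$$e^{-\epsilon_j\pm i\omega_j},\qquad\omega_j=R^{-3j-1},\qquad\epsilon_j=R^{-3j-2},\qquad j=1,\dots,m.$$

**Theorem 4.1.** For this plant, $\mu_1=1$, $\mu_3\le64m/R$, and every $\phi\in\Phi$ satisfies
$$m\le(1+2m/R)\|\phi\|_1+m\|\phi*w_1\|_\infty. \tag{19}$$
Hence, given $L\ge1$ and $\eta>0$, the following holds for all large $R$:
$$N_3(\phi)\le L\mu_3\quad\Longrightarrow\quad N_1(\phi)\ge(n/2-\eta)\mu_1 .$$

**Proof.** The unit pulse is achievable, and $1=|\phi(\zeta)|\le\|\phi\|_1$ at any zero $\zeta$. So, $\mu_1=1$.

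For each zero $\zeta$, put $g_\zeta(\lambda)=(1-|\zeta|^2)/(1-\bar\zeta\lambda)$, so that $g_\zeta(\zeta)=1$. Let $\zeta$ have index $j$, and let $\zeta'$ be another zero or the point 1. Their arguments differ by an amount between $\omega_j/2$ and 1, so $|1-\bar\zeta\zeta'|\ge\omega_j/4$. Since $1-|\zeta|^2\le2\epsilon_j$, we get $|g_\zeta(\zeta')|\le8/R$. The step response of $g_\zeta$ is $g_\zeta(1)(1-\bar\zeta^{\,t+1})$, and is therefore bounded by $16/R$.

The matrix $(g_\zeta(\zeta'))$, indexed by the zeros, has unit diagonal and off-diagonal absolute row and column sums at most $1/2$. Thus, some combination of the $g_\zeta$ with coefficients of modulus at most 2 equals 1 at all zeros. Taking real parts of its samples preserves these conditions, since the zeros come in conjugate pairs. This proves $\mu_3\le64m/R$.

To prove (19), put $t_j=R^{3j}$ and
$$a_j[t]=e^{-\epsilon_jt}\cos\omega_jt-\mathbf 1_{\{t<t_j\}},\qquad t\ge0.$$
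For $t<t_j$, we have $|a_j[t]|\le(\epsilon_j+\omega_j)t_j\le2/R$. For $t\ge t_{j+1}$, we have $|a_j[t]|\le e^{-R}\le2/R$. On $[t_j,t_{j+1})$, we have $|a_j[t]|\le1$. These intervals are disjoint, so $|\sum_ja_j[t]|\le1+2m/R$. The interpolation conditions give
$$1=\sum_{t\ge0}a_j[t]\phi[t]+\sum_{t<t_j}\phi[t],\qquad j=1,\dots,m.$$
Adding these equations yields (19). The last assertion follows by letting $R\to\infty$. □

Thus, a guarantee in the $l_1$-norm with a factor below $n/2$ is incompatible with any guarantee on the step response that is uniform in the location of the zeros. Taking $L=n$ and using Theorem 3.1 answers the question of Section 2.1.

**Corollary 4.1.** For all $n\ge1$,
$$\lfloor n/2\rfloor\le\kappa(n)\le Cn .$$

**4.2. Real Zeros.** The second example has real distinct zeros, as in Ref. 2, but uses two other monotone measures. Let $n\ge3$, let $R$ be a large integer, and put
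$$z_j=\exp(-R^{-4j}),\qquad\Phi=\{\phi\in l_1:\ \phi(z_j)=(-1)^j,\ j=1,\dots,n\}.$$
Define the blocks of integers
$$I_j^1=[R^{4j-4},R^{4j-2}),\qquad I_j^2=[R^{4j-2},R^{4j}).$$
For $i=1,2$, let
$$D_i(\phi)=N_3(\phi)+\sup_{a\in\mathbb Z}\ \sum_{j=1}^n\ \max_{J\subset a+I_j^i}\Big|\sum_{t\in J}\phi[t]\Big|,$$
where $J$ ranges over intervals. The sum records the swings of the step response within $n$ time windows. Each $D_i$ is a shift-invariant seminorm bounded by $2\|\cdot\|_1$. It is monotone, because truncation only shortens the intervals $J$.

**Theorem 4.2.** For all sufficiently large $R$:

(i) $\mu(D_1)\le9$ and $\mu(D_2)\le9$;

(ii) every $\phi\in\Phi$ satisfies $D_1(\phi)+D_2(\phi)\ge(n-2)/3$;

(iii) the $\mathscr H_2$-optimal closed loop $\psi$ satisfies $D_2(\psi)\ge n^2$.

**Proof.** (i) Put $S_l=R^{4l-1}$ if $i=1$, and $S_l=R^{4l-3}$ if $i=2$. Consider $\phi=\sum_{l=1}^nb_l\lambda^{S_l}$. As $R\to\infty$, $z_j^{S_l}$ tends to 1 for $l\le j$ and to 0 for $l>j$. So, for large $R$, the interpolation conditions have a solution $b$, and $\sum_{l\le j}b_l\to(-1)^j$. Every sum of $\phi$ over an interval then has modulus at most 3.

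Write $I_j^i=[\alpha_j,R^2\alpha_j)$, and fix $a$. No $S_l$ lies in $(\alpha_j/R,R^3\alpha_j)$. Hence, $a+I_j^i$ contains no $S_l$ if $\alpha_j>2|a|$. Let $j_0$ be the largest index with $\alpha_{j_0}\le2|a|$, if there is one. The shifted blocks with $j<j_0$ lie in $[a,a+|a|/2]$, which contains at most one $S_l$. So, at most two blocks contribute, and $D_i(\phi)\le3+2\cdot3$.

(ii) Let $y=\phi*w_1$. We may assume that $\|y\|_\infty\le n$. We have
$$(-1)^j=\sum_{t\ge0}(1-z_j)z_j^t\,y[t].$$
The weights sum to 1, and their mass outside $[R^{4j-4},R^{4j+4})$ is at most $2R^{-4}$. If $R^4>4n$, this interval must contain a time $t_j$ with $(-1)^jy[t_j]\ge1/2$.

For $j\le n-2$, the times $t_j$ and $t_{j+1}$ lie in the union of the six blocks with indices $j$, $j+1$, $j+2$. Since $|y[t_{j+1}]-y[t_j]|\ge1$, the six corresponding maxima, taken at $a=0$, have sum at least 1. Adding over $j$ gives $n-2\le3(D_1(\phi)+D_2(\phi))$.

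(iii) The interpolant of least $\mathscr H_2$-norm has the form
$$\psi=\sum_{l=1}^n\beta_l\,\frac{1-z_l}{1-z_l\lambda}.$$
As $R\to\infty$, the interpolation conditions converge to the nonsingular system
$$\sum_{l<j}\beta_l+\beta_j/2=(-1)^j,\qquad j=1,\dots,n.$$
Hence, $\beta_j\to(-1)^j(4j-2)$. It follows that
$$\sum_{t\in I_j^2}\psi[t]=\sum_l\beta_l\big(z_l^{R^{4j-2}}-z_l^{R^{4j}}\big)\to(1-e^{-1})(-1)^j(4j-2).$$
The moduli of these limits add up to $2(1-e^{-1})n^2>n^2$. □

So, for the class of all monotone measures, the order $n$ is necessary even with real zeros, and the order $n^2$ in (4) is attained.

## 5. Comparison with Controls That Know the Disturbance

In this section, the disturbance is measured, so that $V=I$, and we return to the matrix form of the closed loop. The output is $H*w-U*v$, where a linear controller produces $v=Q*w$. For a bounded real causal signal $w$, define
$$\gamma(w)=\sup_{\tau\ge0}\ \inf_v\ \|H*w^\tau-U*v\|_\infty .$$
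The infimum is over all bounded $v$ that vanish before time $\tau$. The signal $v$ may depend in any way on the entire future of $w$. Thus, $\gamma(w)$ is a lower bound on the worst peak, over the switching times, for any nonlinear or time-varying law that keeps $v$ bounded and is at rest until the disturbance begins.

**Theorem 5.1.** Suppose that A1 holds and $V=I$. Then, the closed loop $\phi_0$ of Theorem 3.1 satisfies
$$\|\phi_0*w\|_\infty\le Ck^2n\,\gamma(w),\qquad\text{for every bounded real causal }w.$$

**Proof.** With $V_i=I$, formula (15) reads
$$\Pi H=(I-U_iU_i^*)H+\int_0^\infty f_sU_i\,P_-(f_sU_i^*H)\,\frac{ds}s .$$
Let $\gamma>\gamma(w)$. For each $\tau\ge0$, choose a bounded $v_\tau$ vanishing before $\tau$ such that
$$e_\tau=H*w^\tau-U*v_\tau$$
satisfies $\|e_\tau\|_\infty\le\gamma$. For $\tau<0$, take $v_\tau=v_0$ and $e_\tau=e_0$.

Since $(I-U_iU_i^*)U=0$, we have
$$\big((I-U_iU_i^*)H\big)*w=(I-U_iU_i^*)*e_0.$$
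By (17), this signal is bounded by $Ckn\gamma$. Next, $f_sU_i^*U=f_sU_o$ is causal, so its response to $v_{t+1}$ vanishes at time $t$. By (2),
$$\big(P_-(f_sU_i^*H)*w\big)[t]=\big((f_sU_i^*H)*w^{t+1}\big)[t]=\big((f_sU_i^*)*e_{t+1}\big)[t].$$
Each component of this signal is therefore bounded by $\gamma$ times the sum of the $\|\cdot\|_1$-norms of the entries in the corresponding row of $f_sU_i^*$. Convolve with $f_sU_i$ and integrate in $s$. By (10) and Lemma 3.4(iii), the result is bounded by $Ck^2n\gamma$. Taking real parts and letting $\gamma\to\gamma(w)$ completes the proof. □

## 6. Conclusions

For discrete-time plants satisfying the rank condition A1, and for a fixed number of exogenous inputs and regulated outputs, one linear controller was shown to be within a factor of order $n$ of the optimum for all monotone measures and all gains. The same controller is within a constant factor of the $\mathscr H_2$-optimum. The bounds do not depend on the number of measures or on the location of the poles and zeros. A loss of order $n$ is already forced by two of the four measures in the composite index of Ref. 2. In the worst case, therefore, meeting all these objectives costs no more, up to a constant factor, than meeting those two.

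The best constant, the best dependence on $k$, and the smallest controller order for which the bound can be met were not determined.
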